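# How Much Storage Makes Censored Semi-Bandits Learnable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In censored semi-bandits, a learner divides a budget among $K$ arms in every round, and an arm causes no loss once its share reaches an unknown threshold. Known guarantees for unequal thresholds require the optimal allocation to leave some resource unused. Without such slack, the worst-case regret is linear. We ask what changes when unused resource can be kept in a store of capacity $B$, by both the learner and the oracle. If thresholds are at most $\theta_{\max}$, the minimax regret per round tends to exactly $1/\lceil \theta_{\max}/(\theta_{\max}-B)\rceil$ for $B<\theta_{\max}$, and to zero for $B\ge\theta_{\max}$. It therefore falls through the values $1,\frac12,\frac13,\dots$ as the store grows. For $B\ge\theta_{\max}$, an anytime algorithm based on sorting has logarithmic regret on every instance and the optimal worst-case rate $K\sqrt T$. When the means are known, learning the thresholds costs $\Theta(K\log\log T)$. No result assumes any slack.

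## 1. Introduction

Verma, Hanawal, Rajkumar and Sankaran [1, 2] introduced Censored Semi-Bandits (CSB), in which an arm's loss is incurred and observed only when the arm receives less than its threshold. Their algorithms for unequal thresholds take as input a number $\gamma$, the resource left over by the optimal allocation divided by $K$. They call instances with $\gamma=0$ *hopeless*, because the learner would have to guess real numbers exactly.

That model discards the leftover at the end of each round. Many resources can be kept.

**Example 1:** (Power) A transmitter receives energy at a steady rate and has a finite battery.

**Example 2:** (Patrols) A station receives a fixed number of patrol hours per week and may carry a limited number forward.

A store lets the learner pay for a safety margin above each threshold. It also lets the oracle save for allocations that use the budget and the store exactly, which creates new hopeless instances. We determine the balance between these two effects.

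- In Section 3, we find the exact linear rate of the minimax regret for every $B<\theta_{\max}$. The main step is a sharp bound on the discontinuities of a repeated knapsack problem with carry-over.
- We also show that any $B>0$ gives $O(\sqrt T)$ regret against the oracle of [2], which has no store. This includes the instances with $\gamma=0$.
- In Section 4, we give an anytime algorithm that needs no slack, no lower bound on the means and no knapsack solver. It attains the minimax order $K\sqrt T+(1-B/\theta_{\max})^+T$. For $B\ge\theta_{\max}$, its regret is $O(\log T)$ on every instance, and $O(\log\log T)$ when the means are known.
- In Appendix B, we show that the linear rate is the same in the reward setting.

| $B/\theta_{\max}$ | $0$ | $(0,\frac12]$ | $(\frac12,\frac23]$ | $(\frac23,\frac34]$ | $\cdots$ | $\ge1$ |
|---|---|---|---|---|---|---|
| Limiting minimax regret per round | $1$ | $\frac12$ | $\frac13$ | $\frac14$ | $\cdots$ | $0$ |

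The upper bounds hold for every $K$. The lower bounds assume $K\ge2\lceil Q/\theta_{\max}\rceil+1$, where $Q$ is the budget per round. For the threshold range of [2], this means $K\ge3$.

### 1.1 Related Work

The closest results are those of [1, 2], their reward version [3], and Bachoc et al. [4]. The last paper proves that two unknown thresholds without slack force linear regret. For *known* response curves, it gives bounds of $\tilde O(K\sqrt T)$ and $\Omega(K\sqrt T)$. Our Propositions 1 and 2(a) extend its two lower-bound constructions to storage. Montanari et al. [5] avoid the impossibility by drawing thresholds from a smooth parametric family. We keep the thresholds fixed and arbitrary.

Luedtke et al. [6] obtain asymptotically optimal regret when the arm costs are known and the budget holds in expectation. Their oracle solves a fractional knapsack, as ours does for a large store. Replenished budgets appear in bandits with knapsacks [7, 8] and in competitive online allocation [9]. Those works do not study the search for a hidden real threshold.

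Our threshold search builds on the step-squaring search of Kleinberg and Leighton [10] for posted prices, and Proposition 2(b) adapts their lower bound. A noisy version of their search appears in [11]. Our estimates of the means follow MOSS [12].

## 2. Problem Setting

Arm $i\in[K]$ has an unknown mean loss $\mu_i\in[0,1]$ and an unknown threshold $\theta_i\in(0,\theta_{\max}]$. The bound $\theta_{\max}\le Q$ is known, and the choice $\theta_{\max}=Q$ gives the range in [2]. **We choose units so that $\theta_{\max}=1$**, and hence $Q\ge1$. The store starts at $s_1=0$.

> **CSB with storage.** In round $t$:
>
> 1. **Environment** draws $X_t\in\{0,1\}^K$ with mean $\mu$, IID over rounds. Its coordinates may be dependent.
> 2. **Learner** chooses $a_t\in\mathbb R_+^K$ with $\sum_i a_{t,i}\le Q+s_t$.
> 3. **Feedback and loss:** the learner observes and incurs $X_{t,i}\mathbf 1\{a_{t,i}<\theta_i\}$ for each $i$.
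> 4. **Store:** $s_{t+1}=\min\{B,\ s_t+Q-\sum_i a_{t,i}\}$.

An arm is *covered* if $a_{t,i}\ge\theta_i$ and *under-allocated* otherwise. Resource lost to the cap $B$ is *overflow*. We write $w(S)=\sum_{i\in S}w_i$ and $\alpha=(1-B)^+$. Throughout, $T\ge4$, and constants in $O(\cdot)$ are universal unless stated otherwise.

### 2.1 Schedules and Regret

**Definition 1.** A *schedule* for weights $w\in(0,1]^K$ is a sequence of sets $S_1,\dots,S_n$ such that paying $w(S_t)$ in round $t$ is feasible. Its value is $\sum_t\mu(S_t)$. Let $\mathrm{OPT}_n(\mu,w)$ be the largest value from an empty store, and let $V(\mu,w)=\sup_n \mathrm{OPT}_n(\mu,w)/n$.

The regret against an oracle that knows the instance and has the same store is
$$\mathcal R_T=\mathrm{OPT}_T(\mu,\theta)-\mathbb E\sum_{t=1}^T\sum_{i=1}^K\mu_i\mathbf 1\{a_{t,i}\ge\theta_i\}.$$
The minimax regret $\mathcal R_T^\star$ is its infimum over policies of the supremum over instances, with $K,Q,B$ fixed. For $B=0$, $\mathcal R_T$ is the regret of [2].

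Our algorithms *select* a set $S_t$ and give nothing to the other arms. If $\ell$ counts the losses observed on selected arms, then
$$\mathcal R_T=\mathrm{OPT}_T(\mu,\theta)-\mathbb E\sum_t\mu(S_t)+\mathbb E\ell.\tag{1}$$

### 2.2 Estimates of the Mean Losses

An unselected arm reveals $X_{t,i}$. Let $n$ be the number of such samples of arm $i$ before round $t$, rounded down to a power of two. Let $\hat\mu_{i,n}$ be the mean of the first $n$ samples, and let $\tau_t$ be $t$ rounded up to a power of two. Define
$$\nu_{t,i}=\Big(\hat\mu_{i,n}-\sqrt{\ln(\tau_t/n)/n}\Big)^+,$$
with $\nu_{t,i}=0$ before the first sample. The vector $\nu_t$ changes $O(K\log T)$ times.

**Lemma 1.** *For any selection rule and any arm $i$:*

*(a)* $\mathbb E\sum_{t\le T}\big[(\nu_{t,i}-\mu_i)^++\mathbf 1\{i\notin S_t\}(\mu_i-\nu_{t,i})^+\big]=O(\sqrt T)$.

*(b) For $\varepsilon>0$, the expected number of rounds $t\le T$ with $\nu_{t,i}\ge\mu_i+\varepsilon$, or with both $i\notin S_t$ and $\nu_{t,i}\le\mu_i-\varepsilon$, is $O_\varepsilon(\log T)$.*

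The proofs for Sections 2 to 4 are in Appendix A.

## 3. Small Store with Known $T$

In this section $B<1$. Set
$$m=\lceil1/\alpha\rceil,\qquad \delta=\min\Big\{\frac1{2K},\ \frac1{4m^2},\ \frac{1-(m-1)\alpha}2\Big\}>0.$$

A learner has to work with slight overestimates of the thresholds. Since $V$ is discontinuous, even a tiny overestimate can cost a constant per round. The next lemma bounds that constant.

**Lemma 2.** *Let $H\ge1$ be an integer and $\mu\in[0,1]^K$. If $\theta,w\in(0,1]^K$ satisfy $w_i\le\theta_i+\delta/(KH)$ for all $i$, then*
$$V(\mu,\theta)\le V(\mu,w)+\frac1m+\frac{2K}H.$$

The proof follows the oracle's schedule and drops one arm whenever the resource runs short. This suffices if shortages are at least $m$ rounds apart. If they are closer, the oracle must have refilled its store quickly by using a light set. We use that set to build a different schedule which makes up the difference.

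**Lower bound.** The term $1/m$ is unavoidable.

**Proposition 1.** *If $K\ge\lceil Q\rceil+2$, then $\mathcal R_T^\star\ge\lfloor T/m\rfloor$, even when the means are known.*

### 3.1 Algorithm: CSB-Plan

The algorithm combines the linear threshold search of [2] with planning over schedules.

> **CSB-Plan**
>
> 1. Set $H=\lceil\sqrt{\delta T}/K\rceil$, $\eta=\delta/(KH)$, and $w_i=\eta$ for all $i$.
> 2. In round 1, and whenever $\nu_t$ or $w$ has changed, start a new *plan*: a schedule attaining $\mathrm{OPT}_T(\nu_t,w)$.
> 3. In each round, select the next set of the plan and give $w_i$ to each arm $i$ in it.
> 4. If a selected arm $i$ shows a loss, set $w_i\leftarrow\min\{1,w_i+\eta\}$.

Each plan is feasible from an empty store, so it is feasible from the actual store.

### 3.2 Analysis of CSB-Plan

**Theorem 1.** *On every instance, CSB-Plan has*
$$\mathcal R_T\le T/m+O\big(K^2\sqrt{T/\delta}\big).$$
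*If $B>0$, its regret against the best fixed allocation of $Q$ is $O(K^2\sqrt{T/\delta})$.*

Together with Proposition 1, this gives the exact rate.

**Corollary 1.** *For $B<1$ and $K\ge\lceil Q\rceil+2$,*
$$\lim_{T\to\infty}\frac{\mathcal R_T^\star}T=\frac1{\lceil1/(1-B)\rceil}.$$

## 4. Anytime and Parameter Agnostic Algorithm

We now allow any $B\ge0$. The learner knows $K$, $Q$ and $B$, but not $T$.

**Lower bounds.** Two costs remain however large the store is.

**Proposition 2.** *Let $K\ge2\lceil Q\rceil+1$.*

*(a) For every $B$, $\mathcal R_T^\star\ge\lfloor K/2\rfloor\sqrt T/16$.*

*(b) Let $B\ge1$, and let all means be known to equal one. There is a distribution on $\theta\in[\frac1{2K},1]^K$ under which every policy has expected regret at least $(\frac12-o(1))(K-1)\log_2\ln T$ as $T\to\infty$.*

### 4.1 Algorithm: CSB-Sort

Each arm has its own threshold search. The search advances only in the rounds where the arm is selected, which we call its *steps*. It keeps a lower bound $L<\theta_i$, proposes an allocation $a$, and asks the planner to reserve an amount $U\ge a$. For $k\ge1$, put
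$$n_k=2^{2^{k-1}+k+3},\qquad J_k=2^{6-k}/n_k.$$

> **Threshold search.** Start with $L=0$. Every loss in a step sets $L\leftarrow a$.
>
> While $L=0$, use $a=U=1/(K\tau_t)$. After the first loss, begin a *run*, which has the following phases.
>
> **Phase 0.** Use $a=U=L$ until a loss occurs. Let $u$ be the number of steps this takes. Go to phase 1.
>
> **Phase $k\ge1$.** Group the steps into blocks $j=0,1,\dots$ of length $u$. Use
> $$U=\min\{1,2^{J_k}L\},\qquad a=\min\big\{1,\,2^{J_k(1-j/(2n_k))^+}L\big\}.$$
> The first loss ends the phase. If $j<n_k$, the loss is *early* and a new run begins. Otherwise go to phase $k+1$.

Phase 0 measures how long a loss takes to appear, so no lower bound on $\mu_i$ is needed. An early loss suggests that the search has been looking too low.

> **CSB-Sort.** Call an arm *listed* if $\nu_{t,i}>0$. Start a new plan in round 1, and whenever $\nu_t$ or the pair $(L_i,U_i)$ of a listed arm has changed.
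>
> 1. At the start of a plan, sort the listed arms by decreasing $\nu_{t,i}/L_i$, with $L_i=0$ first. Let $G$ be the longest prefix with $U(G)\le Q$, and let $c$ be the next listed arm, if any. Set $z=0$.
> 2. In each round, select $G$. If $c$ exists, add $Q-U(G)$ to $z$, and if now $z\ge U_c$, also select $c$ and subtract $U_c$ from $z$. Then set $z\leftarrow\min\{z,B\}$.
> 3. Give each selected arm the allocation proposed by its search.

The actual store is always at least $z$, so these allocations are feasible.

### 4.2 Analysis of CSB-Sort

**Lemma 3.** *Fix an arm with $\mu_i>0$, and condition on the history up to its first loss in a step, at allocation $L_0$. Over the next $T$ steps, the number of losses and the sum of $\mu_i(U/L-1)$ both have expectation $O(\log\log T+\log(2/L_0))$.*

**Theorem 2.** *CSB-Sort has the following guarantees on every instance.*

*(a) For every $B$, $\ \mathcal R_T\le2\alpha T+O(K\sqrt T+K\log K)$.*

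*(b) For $B\ge1$, $\ \mathcal R_T=O(\log T)$, with a constant that depends on the instance.*

*(c) For $B\ge1$, if the means are known and the algorithm uses $\nu_t=\mu$, then*
$$\mathcal R_T=O\Big(K\log\log T+\sum_{i:\mu_i>0}\log\frac{2K}{\mu_i\theta_i}\Big).$$

Part (c) matches Proposition 2(b) up to a constant factor. Since $1/m\ge\alpha/2$, part (a) matches Propositions 1 and 2(a).

**Corollary 2.** *For every $B\ge0$, $K\ge2\lceil Q\rceil+1$ and $T\ge(\ln K)^2$,*
$$\mathcal R_T^\star=\Theta\big(K\sqrt T+(1-B)^+T\big).$$

## 5. Conclusion and Future Extensions

Sublinear regret is possible uniformly over CSB instances exactly when the store can hold the largest possible threshold. This can be a small fraction of the budget. Below that capacity, the regret per round is the reciprocal of an integer.

We have not determined the optimal dependence on $K$ and $B$ in the second term of Theorem 1, nor the optimal constant in Theorem 2(b). It would also be interesting to find the linear rate when the store leaks or the income is random.

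## Appendix A. Proofs

We use the following inequality, valid for $x,y\in[0,1]^K$:
$$\mu\cdot(y-x)\le\nu\cdot(y-x)+\sum_i\big[(1-x_i)(\mu_i-\nu_i)^++(\nu_i-\mu_i)^+\big].\tag{2}$$

### Missing proofs from Section 2

**Proof of Lemma 1.** Selection depends only on the past, so the samples of arm $i$ are IID. Hoeffding's inequality and a union bound over powers of two $n\le\tau_t$ give
$$\mathbb P(\nu_{t,i}\ge\mu_i+\varepsilon)\le\sum_n(n/\tau_t)^2e^{-2n\varepsilon^2}.$$
This is $O_\varepsilon(t^{-2})$. Its integral over $\varepsilon>0$ is $O(t^{-1/2})$. These two bounds handle the overestimates in (b) and (a).

One unselected round precedes the first sample, and each value of $n$ is in use for at most $n$ unselected rounds. In those rounds,
$$\mu_i-\nu_{t,i}\le|\hat\mu_{i,n}-\mu_i|+\sqrt{\ln(2T/n)/n}.$$
The underestimates therefore contribute at most $1+\sum_{n\le T}\sqrt n\,(1+\sqrt{\ln(2T/n)})=O(\sqrt T)$ to (a), where the sum is over powers of two.

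For (b), the values $n\le4\ln(2T)/\varepsilon^2$ account for $O_\varepsilon(\log T)$ rounds. Each larger value contributes at most $ne^{-n\varepsilon^2/2}$ in expectation. ∎

### Missing proofs from Section 3

A larger initial store never makes a schedule infeasible. Since $B<1\le Q$, one idle round fills the store. For fixed means and weights, these observations give three facts about $V\le K$.

- **(F1)** An $n$-round schedule that ends with at least its initial store has value at most $nV$. It can be repeated forever after one idle round.
- **(F2)** An $n$-round schedule from any initial store has value at most $\mathrm{OPT}_{n+1}\le(n+1)V$.
- **(F3)** $\mathrm{OPT}_n\ge(n-1)V$. Indeed, $V=\lim_N\mathrm{OPT}_N/N$ by superadditivity. Cut a long schedule into pieces of length $n-1$ and apply the first inequality of (F2).

**Proof of Lemma 2.** Put $W=V(\mu,w)$ and $\sigma=\delta/H$, so that $w(S)\le\theta(S)+\sigma$ for every set $S$. By (F3), it suffices to prove
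$$\mathrm{OPT}_H(\mu,\theta)\le H(W+1/m)+K.\tag{3}$$
This is clear if $w([K])\le Q$, so assume otherwise.

*Step 1: the greedy set.* Sort the arms by decreasing $\mu_i/w_i$. Let $G$ be the longest prefix with $w(G)\le Q$, and let $c$ be the next arm. Put
$$\rho=Q-w(G)<w_c,\qquad \lambda=\mu_c/w_c,\qquad D(S)=\sum_{i\in S\triangle G}|\mu_i-\lambda w_i|.$$
We have $\lambda\le K$, because $\lambda Q\le\mu(G\cup\{c\})$. For every set $S$,
$$\mu(S)=\mu(G)+\lambda\big(w(S)-Q+\rho\big)-D(S).\tag{4}$$
Adding arms of $G\cup\{c\}$ to $S$ does not increase $D(S)$.

Summing (4) along a schedule for $\theta$ gives $\mathrm{OPT}_H(\mu,\theta)\le H(\mu(G)+\lambda\rho)+\lambda\delta$. Define
$$v=W-\mu(G)\ge0,\qquad e=\lambda\rho-1/m.$$
If $v\ge e$, then (3) follows. **Assume from now on that $v<e$.** Then $1/m<\lambda\rho\le1$. Hence $\rho>0$, $m\ge2$ and $\delta\le B/2$.

*Step 2: $w_c>\rho+B$.* Suppose not. Cover $G$ in every round, and cover $c$ whenever it is affordable. Overflow occurs only in rounds without $c$, and is at most $(w_c-B)^+$. After an overflow the store is full, so $c$ is covered in the next round. Thus, in the long run, at most half of the rounds overflow.

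Since $\lambda(w_c-B)^+\le(1-B/w_c)^+\le\alpha$, this schedule shows that $v\ge\lambda\rho-\alpha/2$. But $\alpha<1/(m-1)\le2/m$, so $v\ge e$, a contradiction.

It follows that $\lambda\rho\le\lambda(w_c-B)\le\alpha<1/(m-1)$. Therefore
$$e<\frac1{m(m-1)},\qquad\lambda<\frac1B.\tag{5}$$

*Step 3: cutting the oracle's schedule.* Let $S_1,\dots,S_H$ attain $\mathrm{OPT}_H(\mu,\theta)$, with store levels $s_t$. A follower pays $w(S_t)$ in round $t$ and has its own store $z_t$, capped at $B$ and starting at $\delta$. When it cannot pay for a round, that round closes a *segment*. The follower then starts the next segment with its store reset to $\delta$.

We claim that $s_t-z_t\le(t-1)\sigma$ always. We also claim that $s_t-z_t\le(t-1)\sigma-\delta$ until the follower's store first reaches $B$ in the current segment.

Both claims hold at $t=1$. In a round that the follower can pay for, either $z_{t+1}=B\ge s_{t+1}$, or $s-z$ grows by at most $\sigma$. In a round that it cannot pay for,
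$$0\le s_t+Q-\theta(S_t)\le z_t+Q-w(S_t)+t\sigma<t\sigma.\tag{6}$$
So $s_{t+1}<t\sigma$ and $z_{t+1}=\delta$, which completes the induction.

By (6), the shortfall that closes a segment is at most $t\sigma\le\delta$. The follower's store must also have reached $B$ earlier in that segment. Otherwise, the second claim would give $z_t+Q-w(S_t)\ge\delta-t\sigma\ge0$.

By (F2), a final unclosed segment of length $N$ has value at most $NW+K$. It remains to show that a closed segment of length $N$ has value at most $N(W+1/m)$.

*Step 4: segments with $N\ge m$.* The last set weighs more than $Q\ge1$, so it contains an arm of weight at least $1/K\ge2\delta$. Remove that arm from the last set. The segment is now feasible from store $\delta$ and ends with store at least $\delta$. By (F1), its original value is at most $NW+1\le N(W+1/m)$.

*Step 5: segments with $N\le m-1$.* The store rose from $\delta$ to $B$ in at most $m-2$ rounds. Hence $m\ge3$, which gives $\alpha<\frac12<B$ and $\lambda<2$. Some set $A$ before the last round satisfies
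$$y:=Q-w(A)\ge\frac{B-\delta}{m-2}\ge\alpha,$$
where we used $\delta\le1-(m-1)\alpha=B-(m-2)\alpha$.

Put $y'=\min\{y,B\}\in[\alpha,B]$ and $\Gamma=D(A)+\lambda(y-y')$. The round of $A$ overflows by at least $y-y'$. Counting the initial store and the final shortfall, the segment has $\sum_t(w(S_t)-Q)\le2\delta-(y-y')$. By (4), its value is at most
$$N(\mu(G)+\lambda\rho)+4\delta-\Gamma.\tag{7}$$

We now bound $\Gamma$ from below. The arms in $(G\cup\{c\})\setminus A$ weigh more than $y$ in total. They contain a subset $Z$ with $y'\le w(Z)\le y'+B$:

- If one of them weighs more than $B$, take it alone. Its weight is at most $1\le y'+B$.
- Otherwise, add them one at a time until their weight reaches $y'$.

Let $x=w(Z)-y'\in[0,B]$. Then $w(A\cup Z)=Q+x-(y-y')$ and $D(A\cup Z)\le D(A)$. By (4),
$$\mu(A\cup Z)\ge\mu(G)+\lambda(x+\rho)-\Gamma.$$
Covering $G$ for $\lceil x/\rho\rceil$ rounds and then $A\cup Z$ once is feasible from an empty store. The definition of $W$ therefore gives $\lambda(x+\rho)-\Gamma\le(x/\rho+2)v$. Since $v<\lambda\rho$, we obtain $\Gamma\ge\lambda\rho-2v$.

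Using $N\le m-1$, $m\ge3$ and (5),
$$\Gamma-N(e-v)\ \ge\ \frac1m-(m-2)e+(m-3)v\ \ge\ \frac1{m(m-1)}\ \ge\ 4\delta.$$
So (7) is at most $N(\mu(G)+\lambda\rho-e+v)=N(W+1/m)$. This proves (3). ∎

**Proof of Proposition 1.** Take $n=\lceil Q\rceil+1$ arms of mean one, with thresholds $b+\xi,\ b-\xi,\ b,\dots,b$. Here $\xi$ is uniform on an interval around zero that is small enough to keep the thresholds in $(0,1)$.

If $B=0$, let $b=Q/n$. If $B>0$, let $b=(Q-\alpha)/n$ and add one more arm with mean one and threshold one. All other arms have mean zero. In both cases, the thresholds of the arms of mean one sum to $Q+B$.

A round without loss therefore requires $a_{t,1}=b+\xi$ exactly. For fixed internal randomness, a policy can produce only finitely many allocations in $T$ rounds, because there are finitely many feedback sequences. So it almost surely incurs a loss in every round.

If $B=0$, the oracle incurs no loss. If $B>0$, it covers the first $n$ arms for $m-1$ rounds, which saves $\min\{B,(m-1)\alpha\}=B$. It then covers all $n+1$ arms, and repeats. Its loss is $T-\lfloor T/m\rfloor$. ∎

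**Proof of Theorem 1.** A loss on a selected arm shows that $w_i<\theta_i$. Hence $w_i\le\theta_i+\eta$ always, and $\ell\le K/\eta$. The number of plans is $\Pi\le K/\eta+O(K\log T)$.

Let $y_i$ be the fraction of rounds in which the oracle covers arm $i$. Then $\mathrm{OPT}_T(\mu,\theta)=T\mu\cdot y$, and $\nu\cdot y\le V(\nu,\theta)$ for every $\nu\in[0,1]^K$.

Consider a plan for $(\nu,w)$ that is followed for $j$ rounds. By (F3) and (F2), these rounds have $\nu$-value at least
$$\big[(T-1)-(T-j+1)\big]V(\nu,w)\ \ge\ jV(\nu,w)-2K.$$
Lemma 2 gives $V(\nu,w)\ge\nu\cdot y-1/m-2K/H$. Apply (2) with $x$ the indicator of $S_t$, followed by (1) and Lemma 1(a):
$$\mathcal R_T\le\frac Tm+\frac{2KT}H+2K\,\mathbb E\Pi+\frac K\eta+O(K\sqrt T).$$
If $\sqrt{\delta T}\ge K$, every term after the first is $O(K^2\sqrt{T/\delta})$. Otherwise, $\mathcal R_T\le KT\le K^2\sqrt{T/\delta}$.

For the second claim, let $y$ be the indicator of the best fixed set $S^\star$. Then $w(S^\star)\le Q+\delta/H$, and $\delta\le B$ when $B>0$. One idle round therefore pays for $H$ rounds of $S^\star$, so $V(\nu,w)\ge\nu\cdot y-K/H$. Use this bound in place of Lemma 2. ∎

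### Missing proofs from Section 4

**Proof of Proposition 2.** (a) Form $p=\lfloor K/2\rfloor$ pairs of independent arms, all with threshold $Q/p\le1$. Any remaining arm has mean zero. In each pair, assign the means $\frac12\pm\varepsilon$ in an independent random order, where $\varepsilon=1/(8\sqrt T)$. The oracle obtains at least $pT(\frac12+\varepsilon)$.

The learner spends at most $QT$, so it covers paired arms at most $pT$ times. Its value is at most $pT/2+\varepsilon\sum(I^+-I^-)$. The sum is over rounds and pairs, and $I^\pm$ indicates that the arm of mean $\frac12\pm\varepsilon$ is covered.

Even with full feedback, the two orders of one pair have KL divergence at most $32T\varepsilon^2=\frac12$. Pinsker's inequality gives $\mathbb E(I^+-I^-)\le\frac12$. The regret is therefore at least $pT\varepsilon/2$.

(b) Let $\theta_K=1$. Draw the other thresholds independently and uniformly from $[b,b+d_0)$, where
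$$b=\frac{Q-1/2}{K-1},\qquad d_0=\frac1{2(K-1)}.$$
They are below $\frac12$, and their sum lies in $[Q-\frac12,Q)$. Covering them always, and arm $K$ whenever it is affordable, gives
$$\mathrm{OPT}_T\ge T\Big(K-1+Q-\sum_{i<K}\theta_i\Big)-1.$$
The learner spends at most $QT$, and $a_{t,K}\ge\mathbf 1\{a_{t,K}\ge1\}$. Hence
$$\mathcal R_T+1\ge\sum_{i<K}\mathbb E\sum_t\big[a_{t,i}-\theta_i+\mathbf 1\{a_{t,i}<\theta_i\}\big].$$
Call the bracket the *cost* of the round. It equals $a_{t,i}-\theta_i$ for a covered arm, and is at least $\frac12$ otherwise.

Fix $i<K$, the other thresholds and the policy's randomness. Let $C$ be the total cost of arm $i$, averaged over $\theta_i$. Put
$$A=\lceil\ln T\rceil,\qquad d_{k+1}=d_k^2/A^2,\qquad t_k=A/d_k.$$
There are $M=(1-o(1))\log_2\ln T$ indices $k\ge0$ with $t_k\le T$. The grids $b+d_k\mathbb Z$ are nested. Let $g_k$ be $\theta_i$ rounded down to the $k$th grid.

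Fix one of these indices and condition on $g_k$. List the first $t_k$ allocations that arm $i$ would receive if its threshold were $g_k$. The real trajectory follows this list up to and including the first entry in $[g_k,\theta_i)$. Let $q$ be the largest number in $[0,1]$ such that the list avoids $[g_k,g_k+qd_k)$. We exclude two events.

1. *The threshold satisfies $\theta_i\le g_k+qd_k$.* This has probability $\mathbb Eq$. On this event, each of the $t_k$ rounds costs at least $g_k+qd_k-\theta_i$. Hence $C\ge\frac A2\mathbb Eq^2$, and $\mathbb Eq\le\sqrt{2C/A}$.
2. *Some entry of the list lies in $[g_{k+1},g_{k+1}+d_{k+1})$.* This has probability at most $t_kd_{k+1}/d_k=1/A$.

Outside these events, the learner plays an allocation in $[g_k,g_{k+1})$, at cost at least $\frac12$. These intervals are disjoint, so
$$C\ge\tfrac M2\big(1-\sqrt{2C/A}-1/A\big).$$
Either $C\ge M$, or the bracket is $1-o(1)$. Summing over $i<K$ finishes the proof. ∎

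**Proof of Lemma 3.** Write $\mu,\theta$ for $\mu_i,\theta_i$. The values $X_{t,i}$ at the arm's steps are IID, and we extend them to an infinite sequence. In each run, $u$ is geometric with mean $1/\mu$, independently of the past. Put $h_k=2^{k+1}$. The parameters satisfy
$$J_k\le J_1=1,\qquad h_k\le n_k,\qquad J_{k+1}=J_kh_k/n_k,\qquad \sum_k2n_kJ_k=128.$$

Say that phase $k\ge1$ *fails* if it contains more than $h_ku$ under-allocated steps. Given the history before the run, this has probability at most $\mathbb E(1-\mu)^{h_ku}$. That expression is the probability that $u$ is strictly smaller than $h_k$ independent copies of itself, so it is at most $1/(h_k+1)$. Thus a run contains a failure with probability at most $\frac12$.

Suppose that phase $k$ ends in a block $j\ge n_k$ without failing. Allocations do not increase within a phase, so block $j-h_k$ was covered. The updated lower bound therefore satisfies
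$$\theta\le2^{J_kh_k/(2n_k)}L=2^{J_{k+1}/2}L.$$
The first $n_{k+1}$ blocks of the next phase are then covered. So an early loss in phase $k+1$ requires a failure in phase $k$.

An early loss in phase 1 multiplies $L$ by at least $\sqrt2$, which can happen at most $2\log_2(1/L_0)$ times. The number $R$ of runs begun within $T$ steps thus satisfies
$$\mathbb ER\le1+2\log_2(1/L_0)+\tfrac12\mathbb ER.$$
Hence $\mathbb ER=O(\log(2/L_0))$.

A run that ends in phase 1 has two losses. A run that ends in phase $k+1\ge2$ has $k+2$ losses and fails in phase $k$. The completed runs therefore contribute at most $(2+\sum_k(k+2)/h_k)\,\mathbb ER=O(\mathbb ER)$ expected losses. Passing phase $k$ takes at least $n_k$ steps, so the last run contributes at most $\log_2\log_2T+3$.

For the second quantity, $U=L$ in phase 0 and $U/L-1\le J_k$ in phase $k$. The first $2n_k$ blocks of the phases of a run contribute at most $128\mu u$ in total, which has mean $128$. Every later step of a phase has $a=L<\theta$ and contributes at most $\mu$, its probability of a loss. Those steps therefore contribute no more than the expected number of losses. ∎

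**Proof of Theorem 2.** Let $y$ maximize $\mu\cdot y$ over $y\in[0,1]^K$ with $\theta\cdot y\le Q$. Then $\mathrm{OPT}_T(\mu,\theta)\le T\mu\cdot y$.

For the plan in force at round $t$, let $x_t$ equal one on $G$, $(Q-U(G))/U_c$ at $c$, and zero elsewhere. After the selection in each round, $z<U_c$. The cap then removes at most $(U_c-B)^+\le\alpha U_c$ from $z$. Consequently, in a plan with vector $x$ that lasts $j$ rounds,
$$jx_c-\alpha j-1\ \le\ \#\{\text{rounds in which }c\text{ is selected}\}\ \le\ jx_c.\tag{8}$$
Let $r_t=\mu\cdot(y-x_t)$, and let $\Pi$ be the number of plans. By (1) and (8),
$$\mathcal R_T\le\mathbb E\Big[\sum_tr_t+\Pi+\ell\Big]+\alpha T.\tag{9}$$

*A bound for one round.* Let $k_t$ count the listed arms with $L_i=0$. We claim that $r_t\le E_t+F_t$, where
$$E_t=\sum_i\big[(1-x_{t,i})(\mu_i-\nu_{t,i})^++2(\nu_{t,i}-\mu_i)^+\big],\qquad F_t=\frac{k_t}{\tau_t}+\sum_{i:L_i>0}x_{t,i}\mu_i\Big(\frac{U_i}{L_i}-1\Big).$$

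Drop the index $t$ from $x$ and $\nu$. If $c$ does not exist, then $\nu\cdot(y-x)\le0$, and (2) proves the claim.

Otherwise $U\cdot x=Q$. Also $L_c>0$, because the arms with $L_i=0$ reserve at most one unit together. With $\lambda=\nu_c/L_c$, the sorting gives
$$\nu\cdot(y'-x)\le\lambda L\cdot(y'-x)\quad\text{for all }y'\in[0,1]^K.$$
Apply this to $y'=y$ and to $y'=(L\cdot x/Q)y$. Since $L\cdot y\le Q$ and $\nu\cdot y\le K$, the two choices give
$$\nu\cdot(y-x)\le\min\{\lambda,K\}\,(U-L)\cdot x\le\frac{k_t}{\tau_t}+\sum_{i:L_i>0}x_i\nu_i\Big(\frac{U_i}{L_i}-1\Big).$$
The last step uses $\lambda\le\nu_i/L_i$ whenever $x_i>0$. The claim now follows from (2), since $U_i\le2L_i$ when $L_i>0$.

*(a)* The vectors $\nu$ and $x$, and the pairs $(L_i,U_i)$ of listed arms, are constant within a plan. By the upper bound in (8), the sum of $1-x_{t,i}$ over a plan is at most the number of its rounds with $i\notin S_t$. Lemma 1(a) then gives $\mathbb E\sum_tE_t=O(K\sqrt T)$.

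By the lower bound in (8), replacing $x_{t,i}$ with $\mathbf 1\{i\in S_t\}$ decreases $\sum_tF_t$ by at most $\alpha T+\Pi$. Every arm has $L_0\ge1/(2KT)$, and $\Pi\le\ell+O(K\log T)$. Lemma 3 therefore gives
$$\mathbb E\ell+\mathbb E\Pi=O(K\log(KT)),\qquad\mathbb E\sum_tF_t\le\alpha T+O(K\log(KT)).\tag{10}$$
Substituting in (9) proves (a).

*(b)* Here $\alpha=0$, and constants may depend on the instance. For an ordered list $\pi$ of distinct arms, let $y^\pi$ fill the budget $Q$ fractionally in that order, using the true thresholds. There are finitely many lists. So there is $\Delta>0$ such that each $\mu\cdot(y-y^\pi)$ is either zero or at least $\Delta$.

For the current list $\pi$, one of $x_t$ and $y^\pi$ dominates the other coordinatewise. If they differ, the smaller one exhausts the budget under its own weights. Hence
$$|\mu\cdot(x_t-y^\pi)|\le Z_t:=\Big(\max_i\frac{\mu_i}{\theta_i}\Big)\sum_ix_{t,i}|U_i-\theta_i|.$$

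Listed arms have $\mu_i>0$. For a selected arm, $|U_i-\theta_i|$ is at most $U_i/L_i-1$ or $1/(K\tau_t)$, unless the arm is under-allocated. The expected number of its under-allocated steps is at most $\mathbb E\ell/\mu_i$. Thus (8), (10) and Lemma 3 give $\mathbb E\sum_tZ_t=O(\log T)$.

In each round, either $r_t\le Z_t$ or $E_t+F_t+Z_t\ge\Delta$. Therefore
$$r_t\le Z_t+\frac{2K}\Delta(F_t+Z_t)+K\mathbf 1\{E_t\ge\Delta/2\}.$$
Let $\varepsilon=\Delta/(6K)$. If $E_t\ge\Delta/2$, then some arm has $\nu_{t,i}\ge\mu_i+\varepsilon$, or has both $1-x_{t,i}\ge\varepsilon$ and $\nu_{t,i}\le\mu_i-\varepsilon$. By (8), the number of rounds of the second kind is at most $1/\varepsilon$ times the number of rounds with $i\notin S_t$ and $\nu_{t,i}\le\mu_i-\varepsilon$. Lemma 1(b), (9) and (10) now prove (b).

*(c)* Here $E_t=0$ and $\alpha=0$. An arm with $\mu_i>0$ is selected in every round up to the time $t_i$ of its first loss, and $\mathbb Et_i\le1/(K\theta_i)+1/\mu_i$.

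Until then, the arm causes $O(\log(2t_i))$ new plans and contributes $O(\log(2t_i))$ to $\sum_tk_t/\tau_t$. It has $L_0\ge1/(2Kt_i)$. Afterwards, it causes a new plan only at a loss. Apply Lemma 3 and (9) as in part (a), and use Jensen's inequality for $\mathbb E\log t_i$. ∎

## Appendix B. Storage in the Reward Setting

In the network utility model of [2, 3], the learner observes and receives $X_{t,i}\mathbf 1\{a_{t,i}\ge\theta_i\}$. The expression for the regret is unchanged.

**Theorem 3.** *In the reward setting with $K\ge\lceil Q\rceil+2$, the limit of $\mathcal R_T^\star/T$ is $1/\lceil1/(1-B)\rceil$ for $B<1$, and zero for $B\ge1$.*

**Proof.** The proof of Proposition 1 uses only that there are finitely many feedback sequences, so it still applies.

For the upper bound, fix $\eta>0$ and let $n=\lceil\sqrt T\rceil$. Test each arm for $n$ rounds at level one and at each positive multiple of $\eta$ below one. This takes $o(T)$ rounds. Let $w_i$ be the lowest level that gave a reward, or one if none did. Let $\hat\mu_i$ be the sample mean at level one. Then follow an optimal schedule for $(\hat\mu,w)$. Since $w\ge\theta$, every scheduled arm is covered.

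Obtain $\mu'$ from $\mu$ by setting to zero the means of the arms with $w_i>\theta_i+\eta$. Then
$$\mathbb E\|\mu-\mu'\|_1\le\sum_i\mu_i(1-\mu_i)^n\le K/n,\qquad\mathbb E\|\mu-\hat\mu\|_1\le K/\sqrt n.$$
For $B\ge1$, the rule behind (8) shows that $V$ is the fractional knapsack value and that $\mathrm{OPT}_N\ge NV-1$. For $B<1$, we have (F3). In both cases, uniformly over instances,
$$\mathcal R_T/T\le\mathbb E\big[V(\mu',\theta)-V(\mu',w)\big]+o(1).$$

The weights of arms with mean zero do not affect $V$. For $B<1$, take $\eta=\delta/(KH)$. Lemma 2 bounds the difference by $1/m+2K/H$, and $H$ is arbitrary. For $B\ge1$, scaling a fractional solution by $Q/(Q+K\eta)$ bounds the difference by $K^2\eta$, and $\eta$ is arbitrary. ∎
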